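# On the Bond Dimension of Markov Chains That Are Exactly Born Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix product operator Born machine (MPO-BM) is restricted twice: by its feature map and by its bond dimension. We ask whether the second restriction costs anything when the target is a Markov chain that the features represent exactly. On the negative side, we construct a fixed feature map and nearly Gaussian Markov chains on $\mathbb R^D$ that are exactly Born machines, but only with bond dimension $2^{\Omega(D)}$. At bond dimension $2\le R\le\exp(D^{1/5})$, the best KL error is $D/(\log R)^{\Theta(1)}$. These targets satisfy a log-Sobolev inequality and induce a local, gapped Hamiltonian. For targets of the same kind, finding an approximation in KL or Fisher divergence is NP-hard even when an exact polynomial-bond representation exists. On the positive side, $K$ features never require bond dimension above $K^2$ if the representing state is real and pure, or if they may be exchanged for $K(K+1)/2$ adapted features.

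## 1 Introduction

Born machines model a density as the outcome distribution of a measured quantum state (Han et al., 2018; Glasser et al., 2019). For continuous variables, a feature map fixes the measurement and the state is the learnable parameter (Cai et al., 2024; Meiburg et al., 2025). Storing that state as a matrix product operator (MPO) of small bond dimension makes the model tractable (Cong et al., 2026).

Li et al. (2026) recently studied the approximation complexity of this model. They proved that KL approximation of arbitrary targets is NP-hard, using densities with separated supports. They also treated targets that satisfy a log-Sobolev inequality with constant $c$ and induce a local, gapped Hamiltonian. For these, polynomial bond dimension achieves KL error $\epsilon+\lambda_{\min}/(2c)$. Their main examples of locality are path-graph Markov random fields (MRFs), that is, Markov chains.

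The number $\lambda_{\min}$ is the smallest Fisher divergence attainable by a *pure* state. Mixed states can do better, and may represent the target exactly while $\lambda_{\min}$ is large. Such a realizable Markov chain looks like the easiest possible target: the features cause no error, and the target has the same graph as the model. This raises three questions. (i) If a Markov chain is exactly a Born machine, is it close to one with polynomial bond dimension? (ii) If it is exactly a polynomial-bond Born machine, can a good approximation be found efficiently? (iii) Which further conditions guarantee a small bond dimension?

The first two answers are negative, even under all the hypotheses of the polynomial-bond theorem of Li et al. The reason is that a quantum spin chain can be hidden in the features. Every state that reproduces the target must contain a zero-energy state of the hidden chain, yet none of its correlations appear in the target. The features we use are constructed for this purpose. They can be arbitrarily close to a Fourier basis, but they do not coincide with it.

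For the third question, we show that the effect needs both mixed states and fixed features. Removing either brings the bond dimension down to a constant.

The contributions are the following.

- We embed every one-dimensional frustration-freeness problem over a finite list of interactions into the fitting of nearly Gaussian Markov chains.
- We prove an unconditional bond-dimension lower bound for realizable Markov chains. The resulting KL error is optimal for these targets up to the power of $\log R$.
- We prove NP-hardness in both KL and Fisher divergence for normalized, strongly log-concave targets that have an exact polynomial-bond representation.
- We give bond dimension $K^2$ for real pure states and for adapted features.

## 2 Preliminaries

**Notation.** Let $[D]=\{1,\dots,D\}$. Matrices are real unless stated otherwise, $\|\cdot\|$ is the spectral norm, and logarithms are natural. A *density operator* is a positive semidefinite (PSD) matrix of unit trace. A *channel* is a completely positive, trace-preserving linear map.

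Let $\gamma$ be the standard Gaussian density, $\Gamma$ its distribution function, and $\alpha(x)=2\pi\Gamma(x)$. The *Fourier space* $\mathcal F_n\subset L^2(\mathbb R)$ consists of the functions $\sqrt\gamma\,f(\alpha)$, where $f$ is a real trigonometric polynomial of degree at most $n$.

### 2.1 MPO Born Machine

A feature map is a continuous $\phi:\mathbb R\to\mathbb R^K$ with $\int\phi\phi^\top dx=I$. A density operator $\rho$ on $(\mathbb R^K)^{\otimes D}$ defines the density
$$
q_\rho(x)=\Phi(x)^\top\rho\,\Phi(x),\qquad \Phi(x)=\bigotimes_{j=1}^D\phi(x_j).
$$
We write $\rho\in\mathrm{MPO}(R)$ if $\rho$ has an MPO representation with bond dimension at most $R$. Equivalently, across each cut of the chain, $\rho$ is a sum of at most $R$ tensor products (Oseledets, 2011). Applying a linear map to each site, for example a channel or a trace, cannot increase the bond dimension.

A target $p$ is *realizable* if $p=q_\rho$ for some density operator $\rho$. Its error at bond dimension $R$ is
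$$
\mathrm{err}_R(p)=\inf\{D_{\rm KL}(q_\rho\Vert p):\ \rho\in\mathrm{MPO}(R)\text{ a density operator}\}.
$$

### 2.2 The Loss-Induced Hamiltonian

The Fisher divergence is $D_F(q\Vert p)=\int q\,\|\nabla\log q-\nabla\log p\|_2^2\,dx$. For a pure state $\rho=\theta\theta^\top$ it equals $\theta^\top H\theta$ for a PSD matrix $H$ (Cai et al., 2024). We denote the least eigenvalue of $H$ by $\lambda_{\min}$.

We use three results of Li et al. (2026). First, for a path-graph MRF, $H=\sum_jH_j$, where $H_j$ acts on $C_j=\{j-1,j,j+1\}\cap[D]$ by
$$
H_j=\int b_jb_j^\top\,dx_{C_j},\qquad b_j=\bigl(2\partial_j-\partial_j\log p\bigr)\bigotimes_{i\in C_j}\phi(x_i). \tag{1}
$$
Second, the log-Sobolev inequality $LSI(c)$ implies $D_{\rm KL}(q_\rho\Vert p)\le D_F(q_\rho\Vert p)/(2c)$. Third, if also $K$ and $c$ are fixed, the $H_j$ are uniformly bounded and $H$ has a constant gap, then
$$
\mathrm{err}_R(p)\le\epsilon+\frac{\lambda_{\min}}{2c}\quad\text{for some }R\le\mathrm{poly}(D,\epsilon^{-1}). \tag{2}
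$$

**Definition 2.1 (Regular targets).** Let $0<\zeta\le1/2$. A family of smooth path-graph MRFs $p=e^{-V}$ is *$\zeta$-regular* for $\phi$ if the norms $\|H_j\|$ are bounded over the family and every member satisfies:

1. $\|\nabla^2V(x)-I\|\le\zeta$ for all $x$;
2. $H$ has a unique ground state and spectral gap at least $2$;
3. $\lambda_{\min}\le\zeta D$.

Regular targets satisfy $LSI(1/2)$ by the criterion of Bakry and Émery (1985). Hence (2) applies to them, and
$$
D_{\rm KL}(q_\rho\Vert p)\le D_F(q_\rho\Vert p). \tag{3}
$$

### 2.3 Frustration-Free Chains

Fix PSD matrices $h^1,\dots,h^m$ on $\mathbb R^s\otimes\mathbb R^s$. A word $\tau\in[m]^{D-1}$ defines a Hamiltonian on $(\mathbb R^s)^{\otimes D}$,
$$
G_\tau=\sum_{j=1}^{D-1}h_j,\qquad h_j:=h^{\tau_j}\text{ acting on sites }j,j+1 .
$$
It is *frustration-free* if it has a nonzero kernel. A vector in the kernel is annihilated by every $h_j$. We call $G_\tau$ the *hidden chain*, to distinguish it from $H$.

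## 3 Main Results

We first state the embedding, then derive the two negative results from it, and finally give the two positive results.

### 3.1 From a Spin Chain to a Markov Chain

**Theorem 3.1 (Hidden-chain embedding).** *Fix $h^1,\dots,h^m$ and $0<\zeta\le1/2$. There are a smooth feature map $\phi$, a constant $C_0$, a single-site channel $\mathcal C$ with rational coefficients, and explicit normalized densities $p_\tau$, indexed by $D\ge2$ and $\tau\in[m]^{D-1}$, with the following properties.*

*(a) The family $(p_\tau)$ is $\zeta$-regular for $\phi$. The dimension $K$ depends only on $s$ and $m$, and $\phi$ is within $\zeta$ in $L^2$ of an orthonormal basis of $\mathcal F_{(K-1)/2}$.*

*(b) If $G_\tau\psi=0$ for a unit vector $\psi$ with Schmidt rank at most $\chi$ across every cut, then $p_\tau=q_\rho$ for a density operator $\rho\in\mathrm{MPO}(C_0\chi^2)$.*

*(c) For every density operator $\rho$, the state $\sigma=\mathcal C^{\otimes D}(\rho)$ on $(\mathbb R^s)^{\otimes D}$ satisfies*
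$$
\sum_{j=1}^{D-1}\bigl[\operatorname{tr}(\sigma h_j)\bigr]^4\le C_0\,D_{\rm KL}(q_\rho\Vert p_\tau). \tag{4}
$$
*In particular, $p_\tau$ is realizable if and only if $G_\tau$ is frustration-free.*

The targets have the form
$$
p_\tau(x)=\prod_{j=1}^D\gamma(x_j)\prod_{j=1}^{D-1}\Bigl(1+\eta^2\sum_{a=1}^r u_a(x_j)\,v_{\pi_{\tau_j}(a)}(x_{j+1})\Bigr). \tag{5}
$$
Here $\eta$ is a small constant, $u_a$ and $v_a$ are normalized cosines of multiples of $\alpha$, and $\pi_1,\dots,\pi_m$ are permutations of $[r]$. The entries of the matrices $h^t$ do not occur in (5). They occur only in $\phi$.

The mechanism has three parts. The correlations present in (5) force neighboring sites to share Bell pairs. Given these pairs, one correlation that is *absent* from (5) measures the energy of $h_j$, which must therefore vanish. Finally, the Bell pairs and a maximally mixed register mask every other property of the hidden state. Appendix A contains the proof.

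### 3.2 Hardness of Approximation for Realizable Targets

We answer question (i) by hiding the colored Motzkin chain of Movassagh and Shor (2016), whose ground state is highly entangled.

**Theorem 3.2 (Realizable chains need large bonds).** *There are absolute constants $K$ and $\kappa$ such that, for every $0<\zeta\le1/2$, there exist a $K$-dimensional feature map, constants $c_1,c_2>0$ and a $\zeta$-regular family of densities $p_D$ on $\mathbb R^D$ with the following properties for all large $D$.*

*(a) The target $p_D$ is realizable, but every density operator $\rho$ with $q_\rho=p_D$ has bond dimension at least $2^{D/8}$.*

*(b) For all $2\le R\le\exp(D^{1/5})$,*
$$
\frac{c_1D}{(\log R)^{\kappa}}\ \le\ \mathrm{err}_R(p_D)\ \le\ \frac{c_2D}{\log R}. \tag{6}
$$
*The lower bound also holds for the Fisher divergence.*

The proof, in Appendix B, places many Motzkin chains of different lengths side by side. A state of bond dimension $R$ has excess energy on each chain much longer than $\log^2R$, and (4) converts these energies into KL error.

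**Remark 3.3 (The term $\lambda_{\min}/(2c)$ cannot be removed by mixing).** Li et al. observe that $\operatorname{tr}(\rho H)$ can overestimate the Fisher divergence of a mixed state, and they propose seeking guarantees that go beyond this linear surrogate. The natural candidate is (2) with $\lambda_{\min}$ replaced by a multiple of $\min_\rho D_F(q_\rho\Vert p)$. Theorem 3.2 refutes it. For $p_D$ this minimum is zero, yet every polynomial-bond model has KL error at least $D/\mathrm{polylog}(D)$, and hence at least $\lambda_{\min}/\mathrm{polylog}(D)$.

**Remark 3.4 (Positivity is the obstruction).** As a function, (5) has rank at most $r+1$ across every cut. It also equals $\Phi^\top\rho\,\Phi$ for a symmetric, unit-trace operator $\rho$ of bond dimension at most $r+1$ that is not PSD (Appendix A, Step 3). The lower bound therefore cannot be seen from the rank of the density.

Such feature maps also occur near long truncations of any other basis, including the Hermite basis.

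**Proposition 3.5 (Perturbations of any basis).** *Let $f_1,f_2,\dots$ be a real orthonormal basis of $L^2(\mathbb R)$, and let $0<\zeta\le1/2$. For every sufficiently large $K$, the conclusions of Theorem 3.2 hold for some feature map with $\|\phi_a-f_a\|_{L^2}\le\zeta$ for all $a\in[K]$.*

We turn to question (ii). The input is the word $\tau$, from which the normalized density (5) and its score are efficiently computable. A *fitting algorithm* is a deterministic algorithm that, on every input, returns a density operator as an MPO with rational cores.

**Theorem 3.6 (Hardness under exact representability).** *Fix $0<\beta<1$ and $0<\zeta\le1/2$. There are a feature map and a $\zeta$-regular family $(p_\tau)$ for which the following holds unless $\mathrm P=\mathrm{NP}$. No polynomial-time fitting algorithm achieves*
$$
D_{\rm KL}(q_\rho\Vert p_\tau)\le D^{1-\beta}
$$
*on all inputs for which $p_\tau$ is exactly an MPO-BM of bond dimension at most $D^\beta$. The same holds with $D_F$ in place of $D_{\rm KL}$.*

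Appendix C contains the reduction.

**Remark 3.7 (Comparison with worst-case hardness).** Li et al. point out that their reduction gives hardness neither for the Fisher divergence nor under a promise that the feature space admits a polynomial-bond approximation. Theorem 3.6 gives both, for strongly log-concave targets. Unlike their theorem, it concerns a prescribed feature map. Some such restriction is necessary, because (5) itself has tractable marginals.

### 3.3 Guaranteed Small Bonds under Purity or Adapted Features

Two elementary results answer question (iii). Neither needs a log-Sobolev inequality or a gap.

**Proposition 3.8 (Pure states).** *Let $p$ be a strictly positive path-graph MRF. If $p=q_\rho$ with $\rho=\theta\theta^\top$ and $\theta$ real, then $\rho\in\mathrm{MPO}(K^2)$.*

**Proposition 3.9 (Adapted features).** *Let $p$ be a strictly positive path-graph MRF and $\rho$ any density operator. There are site-dependent feature maps of dimension at most $K(K+1)/2$, and an MPO-BM $\tilde q$ over them with bond dimension at most $K^2$, such that $D_{\rm KL}(\tilde q\Vert p)\le D_{\rm KL}(q_\rho\Vert p)$.*

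Appendix D proves both. The second rests on the Markov projection of Chow and Liu (1968). For the targets of Theorem 3.2, it lowers the exact bond dimension from $2^{\Omega(D)}$ to a constant, while keeping the number of features constant.

## 4 Related Work

**Tensor-network probabilistic models.** The closest work is Li et al. (2026), whose model and hypotheses we adopt. Their negative result is computational and does not exclude compact representations of individual targets. Glasser et al. (2019) separate several factorizations of discrete distributions. With one-hot features, the diagonal matrix of probabilities is already a density operator whose bond dimension is the tensor-train rank, so our effect cannot arise there.

De las Cuevas et al. (2013) separate the bond dimension of a PSD operator from that of its local purifications. De las Cuevas et al. (2021) give rank separations for sums of squares, and show that in their setting these disappear under approximation. Theorem 3.2 bounds the bond dimension of every representing PSD operator itself. It holds for Markov targets and survives a KL error that is almost linear in $D$. We know of no earlier bound of this kind.

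**Hamiltonian complexity and state certification.** The hidden chains come from Movassagh and Shor (2016), and from Aharonov et al. (2009) as specialized by Schuch et al. (2008). Certifying a state through the energy of a parent Hamiltonian is standard in tomography (Cramer et al., 2010). Our use of Bell pairs is a form of teleportation (Bennett et al., 1993). Bowles et al. (2018) likewise test auxiliary Bell pairs and then use them to evaluate a witness. Verifying a state while concealing it is a theme of quantum zero-knowledge proofs (Broadbent and Grilo, 2020). What Theorem 3.1 adds is one fixed rank-one measurement per site that performs the verification, and whose entire joint outcome law is a nearly Gaussian Markov chain.

## 5 Discussion and Conclusion

**The gap controls only the surrogate.** In Theorem 3.2, $H$ is a weak perturbation of a non-interacting Hamiltonian. Nevertheless, every minimizer of the true Fisher divergence has exponential bond dimension. A gap of $H$ therefore does not bound the complexity of the best mixed state.

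**Unperturbed bases remain open.** Our feature dimension is a large constant, about $10^{10}$ in Theorem 3.2, and $c_1$ depends on $\zeta$. The results exclude guarantees that hold for all feature maps. They do not show that exact Fourier or Hermite features behave badly. We also have not determined the best exponent $\kappa$.

**Conclusion.** A Markov chain can be exactly a Born machine and still be far from every polynomial-bond MPO-BM with the same features. Even when a compact exact representation exists, approximating it can be NP-hard. The bond dimension is at most $K^2$ when the state is real and pure, or when the features are adapted.

---

# Supplementary Materials

## A The Hidden-Chain Embedding

The spectral gap of $H$ will follow from a known stability theorem.

**Theorem A.1 (Fröhlich and Pizzo, 2020).** *Let $T$ be a PSD matrix with a one-dimensional kernel and all other eigenvalues at least $1$, and let $T_j$ denote $T$ on site $j$. There is $t_0>0$, independent of $D$, with the following property. Suppose each interval $J\subseteq[D]$ of at most three sites carries a symmetric matrix $W_J$ with $\|W_J\|\le t_0$. Then $\sum_jT_j+\sum_JW_J$ has a unique ground state and gap at least $1/2$.*

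**Theorem 3.1 (restated in brief).** *There are a near-Fourier feature map and regular targets $p_\tau$ such that zero-energy states of $G_\tau$ yield exact representations of $p_\tau$, and every density operator satisfies (4).*

*Proof.* The parameter $\eta>0$ is a sufficiently small rational number, chosen independently of $D$ and $\tau$.

**Step 1: registers and Bell pairs.** Fix $k\ge1$ with $2^k\ge s$. A *key register* has $k+2m$ qubits: $k$ message qubits, followed by $m$ mask pairs. We use two families of matrices on it.

- $P_1,\dots,P_r$, with $r=2(k+2m)$, are the Pauli matrices $X$ and $Z$ on the individual qubits.
- For $t\in[m]$ and $\mu,\nu\in[s]$, the matrix $M^t_{\mu\nu}$ acts as $2^{k/2}e_{\mu\nu}$ on the message qubits, as $Z\otimes Z$ on mask pair $t$, and as the identity elsewhere. Here $e_{\mu\nu}$ is a matrix unit.

The matrices $I$, $P_a$ and $M^t_{\mu\nu}$ are orthonormal for the inner product
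$$
(Y,Y')=2^{-(k+2m)}\operatorname{tr}(Y^\top Y').
$$
In particular, $P_a$ is orthogonal to $M^t_{\mu\nu}$ because it acts nontrivially on at most one mask qubit.

Let $U_t$ exchange mask pairs $1$ and $t$, with $U_1=I$. Then $U_tM^1_{\mu\nu}U_t^\top=M^t_{\mu\nu}$, and $U_tP_aU_t^\top=P_{\pi_t(a)}$ for a permutation $\pi_t$ of $[r]$. On two key registers, let $\Omega_t$ be the unit vector proportional to $\sum_ie_i\otimes U_te_i$. It satisfies
$$
\Omega_t^\top(Y\otimes Y')\,\Omega_t=(U_tYU_t^\top,\,Y'). \tag{7}
$$
The vector $\Omega_t$ is a product of Bell pairs. It spans the common $+1$ eigenspace of the commuting involutions $P_a\otimes P_{\pi_t(a)}$, so
$$
I-\Omega_t\Omega_t^\top\preceq\frac12\sum_{a=1}^r\bigl(I-P_a\otimes P_{\pi_t(a)}\bigr). \tag{8}
$$

Each site carries the space $\mathcal W=\mathcal L\otimes\mathbb R^s\otimes\mathcal R$, where $\mathcal L$ and $\mathcal R$ are key registers. Put $d=\dim\mathcal W=s\,4^{k+2m}$. Let $P_a^{\mathcal L}$ and $P_a^{\mathcal R}$ denote $P_a$ on the respective register. Expand $h^t=\sum_{\mu,\nu}e_{\mu\nu}\otimes h^t_{\mu\nu}$, and define on $\mathcal W$
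$$
A=\sum_{\mu,\nu}I\otimes e_{\mu\nu}\otimes M^1_{\mu\nu},\qquad
B=\sum_{t,\mu,\nu}M^t_{\mu\nu}\otimes h^t_{\mu\nu}\otimes I .
$$
Both are traceless. Both are symmetric, since transposition exchanges $\mu$ and $\nu$.

Let $\Pi_j$ be the projector onto $\Omega_{\tau_j}$ in the registers $\mathcal R$ of site $j$ and $\mathcal L$ of site $j+1$. With $A$ on site $j$ and $B$ on site $j+1$, equation (7) gives
$$
\Pi_j(A\otimes B)\Pi_j=\Pi_jh_j\Pi_j . \tag{9}
$$

**Step 2: the features and the targets.** Write $\langle f\rangle=\int f\gamma\,dx$. For a function of $\alpha$, this is its average over $[0,2\pi]$.

Define a $d\times2d$ matrix function $O$, for $0\le i,l<d$, by
$$
O_{i,2l}=\sqrt2\cos\Bigl(\frac{2\pi il}{d}+(1+i+dl)\alpha\Bigr),\qquad
O_{i,2l+1}=\sqrt2\sin\Bigl(\frac{2\pi il}{d}+(1+i+dl)\alpha\Bigr).
$$
The frequency $1+i+dl$ takes each value in $[d^2]$ once. Hence the entries of $O$ form an orthonormal basis of the mean-zero trigonometric polynomials of degree at most $d^2$. Also, pointwise,
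$$
(OO^\top)_{ii'}=2\sum_{l=0}^{d-1}\cos\Bigl(\frac{2\pi(i-i')l}{d}+(i-i')\alpha\Bigr)=2d\,\delta_{ii'}. \tag{10}
$$

Let $\xi=(\xi_1,\dots,\xi_{K'})$ be orthonormal trigonometric polynomials, orthogonal to the entries of $O$, with $\xi_1=1$. For Theorem 3.1 we take $K'=1$; the general case serves Proposition 3.5. Let $N$ be an integer larger than twice the degree of every entry of $O$ and $\xi$. Set
$$
u_a=\sqrt2\cos\bigl((4a+1)N\alpha\bigr),\qquad v_a=\sqrt2\cos\bigl((4a+3)N\alpha\bigr),\qquad 0\le a\le r .
$$
These functions are orthonormal and have mean zero. Any product of three of them also has mean zero, because a signed sum of three odd integers is nonzero.

Define the symmetric matrix function
$$
E=\Bigl(I+\eta\sum_{a=1}^rv_aP_a^{\mathcal L}\Bigr)\Bigl(I+\eta\sum_{a=1}^ru_aP_a^{\mathcal R}\Bigr)+\eta\,u_0A+\eta\,v_0B . \tag{11}
$$
For $a\in[r]$, it satisfies
$$
\langle E\rangle=I,\quad\langle u_aE\rangle=\eta P_a^{\mathcal R},\quad\langle v_aE\rangle=\eta P_a^{\mathcal L},\quad\langle u_0E\rangle=\eta A,\quad\langle v_0E\rangle=\eta B . \tag{12}
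$$
For small $\eta$ we have $E\succeq I/2$, so $E^{1/2}$ is smooth. The feature map is
$$
\phi=\sqrt\gamma\,\varphi,\qquad\varphi=\xi\oplus\operatorname{vec}(E^{1/2}O)\ \in\ \mathbb R^{K'}\oplus(\mathcal W\otimes\mathbb R^{2d}),
$$
with $K=K'+2d^2$. We call the factor $\mathbb R^{2d}$ the *pad*.

Suppose $F$ is bounded with period $2\pi/N$ in $\alpha$, and $g$ is a trigonometric polynomial of degree less than $N$. Then $\langle Fg\rangle=\langle F\rangle\langle g\rangle$, since the two share only the frequency zero. The entries of $E^{1/2}$ have period $2\pi/N$. Thus, for every bounded $f$ with this period,
$$
\bigl\langle f\,(E^{1/2}O)_{ib}(E^{1/2}O)_{i'b'}\bigr\rangle
=\sum_{l,l'}\bigl\langle f\,(E^{1/2})_{il}(E^{1/2})_{i'l'}\bigr\rangle\,\langle O_{lb}O_{l'b'}\rangle
=\langle fE_{ii'}\rangle\,\delta_{bb'} .
$$
Treating the entries that involve $\xi$ in the same way gives
$$
\int f\,\phi\phi^\top dx=\langle f\rangle I_{K'}\ \oplus\ \bigl(\langle fE\rangle\otimes I_{2d}\bigr). \tag{13}
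$$
The case $f=1$ shows that $\phi$ is orthonormal.

Define $p_\tau$ by (5), with $\eta$ small enough that every edge factor lies in $[1/2,3/2]$. Since $\langle u_a\rangle=\langle v_b\rangle=\langle u_av_b\rangle=0$, integrating out a coordinate simply deletes all factors that contain it. Therefore $p_\tau$ is normalized, and it has the following property.

> **(M)** The marginal of $p_\tau$ on a set of sites is the product of the factors in (5) that involve only those sites.

**Step 3: zero-energy states represent the target.** Suppose $G_\tau\psi=0$. Let $\omega$ be the state on $\mathcal W^{\otimes D}$ that has $\psi$ on the factors $\mathbb R^s$, has $\Omega_{\tau_j}$ on the two key registers of each edge $j$, and is maximally mixed on the two outermost key registers. Let
$$
\rho=\omega\otimes(I_{2d}/2d)^{\otimes D},
$$
extended by zero on the features $\xi$. Its bond dimension is at most $4^{k+2m}\chi^2$. By (10), $E^{1/2}OO^\top E^{1/2}=2dE$, so
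$$
q_\rho(x)=\prod_j\gamma(x_j)\cdot\operatorname{tr}\Bigl(\omega\bigotimes_jE(x_j)\Bigr).
$$

Expand each $E(x_j)$ using (11) and the definitions of $A$ and $B$. Every resulting term places one of the matrices $I$, $P_a$, $M^t_{\mu\nu}$ on each key register. A term vanishes unless both outermost registers carry $I$. By (7), it also vanishes unless each edge $j$ carries one of the pairs
$$
(I,I),\qquad(P_a,P_{\pi_{\tau_j}(a)}),\qquad(M^1_{\mu\nu},M^{\tau_j}_{\mu\nu}).
$$
Each such pair has expectation $1$.

No term of (11) places an $M$ on both registers of one site. Hence edges of the third kind are pairwise disjoint. At a site that meets no such edge, the operator on $\mathbb R^s$ is the identity.

Summing over $\mu,\nu$ on an edge $j$ of the third kind produces $\eta^2u_0(x_j)v_0(x_{j+1})\,h_j$. This operator commutes with the remaining factors, which act on other spaces, and it annihilates $\psi$. So the terms containing an edge of the third kind sum to zero. The remaining terms sum to the product of the edge factors in (5). Thus $q_\rho=p_\tau$, which proves (b).

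For Remark 3.4, replace $\psi\psi^\top$ by the maximally mixed state, and each $\Omega_t\Omega_t^\top$ by $4^{-(k+2m)}\bigl(I+\sum_aP_a\otimes P_{\pi_t(a)}\bigr)$. Only the first two kinds of pairs then contribute, and the result is again $p_\tau$.

**Step 4: small divergence forces small energy.** Write a matrix on $\mathbb R^{K'}\oplus(\mathcal W\otimes\mathbb R^{2d})$ in blocks $Y_{00},Y_{01},Y_{10},Y_{11}$. Define the channel
$$
\mathcal T(Y)=\operatorname{tr}(Y_{00})\,I_d/d+\operatorname{tr}_{\rm pad}(Y_{11}).
$$
Let $\mathcal C$ be $\mathcal T$ followed by the trace over both key registers. It has rational coefficients.

Take any density operator $\rho$, and put $\omega=\mathcal T^{\otimes D}(\rho)$. The matrices $P_a$, $A$ and $B$ are traceless. Hence (12) and (13) give, for $a,b\in[r]$,
$$
\mathbb E_{q_\rho}[u_a(x_j)v_b(x_{j+1})]=\eta^2\operatorname{tr}\bigl(\omega\,P_a^{\mathcal R}\otimes P_b^{\mathcal L}\bigr),\qquad
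\mathbb E_{q_\rho}[u_0(x_j)v_0(x_{j+1})]=\eta^2\operatorname{tr}\bigl(\omega\,A\otimes B\bigr),
$$
with the operators acting on sites $j,j+1$. Under $p_\tau$, by (M), the first expectation equals $\eta^2$ when $b=\pi_{\tau_j}(a)$, and the second equals $0$.

Let $\Delta_j\le2$ be the $L^1$ distance between the marginals of $q_\rho$ and $p_\tau$ on sites $j,j+1$. The test functions are bounded by $2$. Using (8), we obtain
$$
\delta_j:=\operatorname{tr}\bigl(\omega(I-\Pi_j)\bigr)\le\frac{r\Delta_j}{\eta^2},\qquad
\operatorname{tr}(\omega\,A\otimes B)\le\frac{2\Delta_j}{\eta^2}.
$$

Put $Y=h_j-A\otimes B$. By (9), $Y=(I-\Pi_j)Y+\Pi_jY(I-\Pi_j)$. By Cauchy–Schwarz, each summand has expectation at most $\|Y\|\sqrt{\delta_j}$ in $\omega$. Therefore
$$
0\le\operatorname{tr}(\sigma h_j)=\operatorname{tr}(\omega h_j)\le\frac{2\Delta_j}{\eta^2}+\frac{2\|Y\|\sqrt{r\Delta_j}}{\eta}\le C_1\sqrt{\Delta_j},
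$$
where $C_1$ is independent of $D$, $\tau$ and $j$.

Fix a residue class modulo $3$. By (M), the pairs $(x_j,x_{j+1})$ with $j$ in this class are independent under $p_\tau$. Relative entropy decreases under marginalization and is superadditive when the reference measure is a product. Hence the KL divergences of these pair marginals sum to at most $D_{\rm KL}(q_\rho\Vert p_\tau)$. Applying Pinsker's inequality and adding the three classes gives
$$
\sum_j\Delta_j^2\le6\,D_{\rm KL}(q_\rho\Vert p_\tau).
$$
This proves (c), with $C_0=\max\{6C_1^4,\,d\}$.

**Step 5: regularity.** The constants implicit in $O(\cdot)$ below do not depend on $\eta$, $D$, $\tau$ or $x$.

The functions $u_a$ and $v_a$ have bounded derivatives of every order, and each coordinate occurs in at most two edge factors. With $V=-\log p_\tau$, it follows that
$$
\|\nabla^2V-I\|=O(\eta^2),\qquad\partial_j\log p_\tau=-x_j+O(\eta^2).
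$$
Since $\sqrt\gamma$ is a feature, $\lambda_{\min}\le D_F(\gamma^{\otimes D}\Vert p_\tau)=O(\eta^4D)$.

Let $\varphi_0$ be $\varphi$ at $\eta=0$. Then $\varphi-\varphi_0$ and its derivative are $O(\eta)$. For $K'=1$, the map $\sqrt\gamma\,\varphi_0$ is an orthonormal basis of $\mathcal F_{d^2}$.

We have $(2\partial_x+x)\phi=2\sqrt\gamma\,\varphi'$. So the vector $b_j$ in (1) is $\prod_{i\in C_j}\sqrt{\gamma(x_i)}$ times a bounded function that differs by $O(\eta)$ from its value at $\eta=0$. Consequently,
$$
H_j=4T_j+O(\eta),\qquad T=\langle\varphi_0'\varphi_0'^\top\rangle,
$$
where the error term acts on $C_j$. In particular, the $H_j$ are uniformly bounded.

The matrix $T$ annihilates the coordinate vector of $\xi_1=1$. If a unit vector $w$ is orthogonal to that coordinate, then $w^\top\varphi_0$ has mean $0$ and variance $1$ under $\gamma$. The Gaussian Poincaré inequality then gives $w^\top Tw\ge1$. For small $\eta$, Theorem A.1 applies to $H/4$, so $H$ has a unique ground state and gap at least $2$. Taking $\eta$ small in terms of $\zeta$ completes (a). ∎

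## B Bond-Dimension Bounds

### B.1 An entangled chain

The two-color Motzkin chain has $s=5$ basis states per site: one flat step, two up steps and two down steps. Let $\Pi^\uparrow$ and $\Pi^\downarrow$ project onto the up steps and the down steps.

**Theorem B.1 (Movassagh and Shor, 2016).** *There are a real PSD matrix $h^{\rm M}$ on $\mathbb R^5\otimes\mathbb R^5$ and constants $a,g>0$ such that, for every $n\ge1$, the kernel of*
$$
G^{(n)}=\Pi^\downarrow_1+\Pi^\uparrow_{2n}+\sum_{j=1}^{2n-1}h^{\rm M}_{j,j+1}
$$
*is spanned by a real unit vector $\psi_n$. Across the middle cut, $\psi_n$ has Schmidt rank $2^{n+1}-1$. For large $n$, its entanglement entropy across that cut is at least $a\sqrt n$, and the gap of $G^{(n)}$ is at least $n^{-g}$.*

The next lemma applies to every PSD operator of small bond dimension. It does not assume a small local purification.

**Lemma B.2 (Energy at small bond dimension).** *There is $n_0$ such that, if $n\ge n_0$ and $\log R\le a\sqrt n/4$, then every density operator $\sigma\in\mathrm{MPO}(R)$ satisfies $\operatorname{tr}(\sigma G^{(n)})\ge n^{-g-1}$.*

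*Proof.* Write $\psi_n=\sum_i\sqrt{\lambda_i}\,y_i\otimes z_i$, where $(y_i)$ and $(z_i)$ are orthonormal bases of the two halves. Define
$$
Q(i,i')=(y_i\otimes z_{i'})^\top\sigma\,(y_i\otimes z_{i'}),\qquad Q(i)=\sum_{i'}Q(i,i').
$$
The matrix $Q$ is entrywise nonnegative, its entries sum to $1$, and its rank is at most $R$. Dividing each nonzero row by its sum gives a substochastic matrix of rank at most $R$. This matrix has at most $R$ nonzero eigenvalues, each of modulus at most $1$. Its trace therefore satisfies
$$
\sum_{i:\,Q(i)>0}\frac{Q(i,i)}{Q(i)}\le R .
$$

Put $\mu=e^{-a\sqrt n/2}$. Call $i$ *light* if $\lambda_i\le\mu$, and let $L=\sum_{i\text{ light}}\lambda_i$. We apply the triangle inequality, and then Cauchy–Schwarz to the light and the other indices separately:
$$
\|\sigma^{1/2}\psi_n\|_2\le\sum_i\sqrt{\lambda_iQ(i,i)}
\le\Bigl(\sum_{i\text{ light}}\lambda_iQ(i)\Bigr)^{1/2}R^{1/2}+\sqrt{1-L}
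\le\sqrt{\mu R}+\sqrt{1-L}.
$$

There are at most $5^n$ light indices, so
$$
a\sqrt n\le\sum_i\lambda_i\log\frac1{\lambda_i}\le\log\frac1\mu+L\log\frac{5^n}{L}\le\frac{a\sqrt n}2+Ln\log5+1 .
$$
For large $n$ this gives $L\ge4/n$. Also $\sqrt{\mu R}\le e^{-a\sqrt n/8}\le1/n$. Hence $\|\sigma^{1/2}\psi_n\|_2\le1-1/n$, and so $\psi_n^\top\sigma\psi_n\le1-1/n$. The claim follows from $G^{(n)}\succeq n^{-g}(I-\psi_n\psi_n^\top)$. ∎

### B.2 Realizable chains need large bonds

**Theorem 3.2 (restated in brief).** *There are regular, realizable targets $p_D$ whose exact representations have bond dimension at least $2^{D/8}$ and which satisfy (6).*

*Proof.* **Step 1: choose the target.** Apply Theorem 3.1 to
$$
h^1=h^{\rm M},\qquad h^2=\Pi^\uparrow\otimes I+I\otimes\Pi^\downarrow .
$$
For $D\ge8$, partition $[D]$ into the following intervals:

- for each $n=1,2,4,\dots$, exactly $\lfloor D/(8n^2)\rfloor$ intervals of length $2n$;
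- one *long* interval of length $2\lfloor D/8\rfloor$;
- singletons on all remaining sites.

The first two kinds occupy at most $D/2+D/4$ sites, so we can make sites $1$ and $D$ singletons. Set $\tau_j=1$ inside intervals and $\tau_j=2$ between them, and let $p_D=p_\tau$.

Place $\psi_n$ on each interval of length $2n$ and the flat step on each singleton. This state is annihilated by $G_\tau$, so $p_D$ is realizable by Theorem 3.1(b).

For an interval of length $2n$, let $J$ consist of its $2n-1$ inner edges and its two adjoining edges. On that interval,
$$
G^{(n)}\preceq\sum_{j\in J}h_j . \tag{14}
$$
Now let $\rho\in\mathrm{MPO}(R)$ be a density operator. Put $\sigma=\mathcal C^{\otimes D}(\rho)$ and $\varepsilon_j=\operatorname{tr}(\sigma h_j)$. The marginal of $\sigma$ on any interval has bond dimension at most $R$.

**Step 2: exact representations.** If $q_\rho=p_D$, then all $\varepsilon_j$ vanish by (4). By (14), the marginal of $\sigma$ on the long interval is $\psi_n\psi_n^\top$ with $n=\lfloor D/8\rfloor$. Therefore
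$$
R\ge(2^{n+1}-1)^2\ge2^{D/8}.
$$

**Step 3: the lower bound.** Given $R\ge2$, let $n$ be the least power of two with $n\ge\max\{n_0,(4\log R/a)^2\}$. Then $n=O(\log^2R)$. If $R\le\exp(D^{1/5})$ and $D$ is large, then $8n^2\le D$. So there are at least $D/(16n^2)$ intervals of length $2n$.

For each of them, Lemma B.2 and (14) give $\sum_{j\in J}\varepsilon_j\ge n^{-g-1}$. Since $|J|\le3n$, Hölder's inequality gives
$$
\sum_{j\in J}\varepsilon_j^4\ge n^{-4g-7}/27 .
$$
Each edge lies in at most two of the sets $J$. By (4),
$$
C_0\,D_{\rm KL}(q_\rho\Vert p_D)\ge\frac{D}{864\,n^{4g+9}} .
$$
This is the lower bound in (6), with $\kappa=8g+18$. By (3), it also holds for $D_F$.

**Step 4: the upper bound.** Let $\rho^\circ$ represent $p_D$ exactly, and put $\ell=\max\{1,\lfloor\log_KR\rfloor\}$. Cut the chain after every $\ell$ sites, and let $\rho$ be the tensor product of the marginals of $\rho^\circ$ on the resulting blocks. Its bond dimension is at most $K^{2\lfloor\ell/2\rfloor}\le R$.

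By (M), $q_\rho$ is (5) with the factors on the cut edges deleted. There are at most $D/\ell$ such factors, and each is at least $1/2$. Hence $D_{\rm KL}(q_\rho\Vert p_D)\le(D/\ell)\log2$. The upper bound follows from $\ell\ge\frac12\log_KR$. ∎

### B.3 Perturbations of any basis

*Proof of Proposition 3.5.* We use a standard fact about principal angles. If the orthogonal projectors onto two subspaces are at distance $\delta<1$, then some orthogonal operator within $\sqrt2\,\delta$ of the identity maps one subspace onto the other.

Let $d$ be as in the proof of Theorem 3.2. As $K\to\infty$, the projection of $\mathcal F_{d^2}$ onto $\operatorname{span}(f_1,\dots,f_K)$ converges to $\mathcal F_{d^2}$. So for large $K$, an orthogonal operator within $\zeta/3$ of the identity maps this span to a space $\mathcal V'\supseteq\mathcal F_{d^2}$.

The union of the spaces $\mathcal F_n$ is dense in $L^2(\mathbb R)$. So for large $n$, a second orthogonal operator within $\zeta/3$ of the identity maps $\mathcal V'$ to its projection $\mathcal V$ onto $\mathcal F_n$. This space still contains $\mathcal F_{d^2}$. The images $f_a'$ of the $f_a$ form an orthonormal basis of $\mathcal V$, with $\|f_a'-f_a\|_{L^2}\le2\zeta/3$.

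In Step 2 of Appendix A, choose $\xi$ so that $\sqrt\gamma\,\xi$ completes the entries of $\sqrt\gamma\,O$ to an orthonormal basis of $\mathcal V$. Then $f'=U\sqrt\gamma\,\varphi_0$ for an orthogonal $K\times K$ matrix $U$. For small $\eta$, each component of $U\phi$ is within $\zeta$ of the corresponding $f_a$.

Replacing $\phi$ by $U\phi$ conjugates states and $H$ by $U^{\otimes D}$, which preserves bond dimensions and spectra. The proof of Theorem 3.2 therefore applies unchanged. ∎

## C Computational Hardness

We use the one-dimensional circuit-to-Hamiltonian construction, applied to a classical reversible verifier.

**Theorem C.1 (Aharonov et al., 2009; Schuch et al., 2008).** *There are a finite list of complex PSD two-site terms with algebraic entries, a constant $g$, and a polynomial-time map from Boolean formulas to chains $G$ on $n\ge2$ sites built from this list, with the following properties. If the formula is satisfiable, then $G$ has a zero-energy state of Schmidt rank at most $n^g$ across every cut. Otherwise $G\succeq n^{-g}I$.*

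The list is finite because the verifier uses a fixed finite gate set. Schuch et al. multiply some terms by polynomial weights. Removing these weights preserves the kernel and changes the lower bound by at most a polynomial factor.

**Theorem 3.6 (restated in brief).** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time fitting algorithm achieves KL or Fisher error $D^{1-\beta}$ on all targets in the family that have an exact representation of bond dimension at most $D^\beta$.*

*Proof.* **Step 1: make the terms real.** We use a standard encoding; see Cubitt et al. (2018). Add one qubit to each site, and let $\Pi_\pm$ project onto $y_\pm=(1,\pm\mathrm i)/\sqrt2$. Replace each term $h$ by
$$
\Pi_+\otimes\Pi_+\otimes h+\Pi_-\otimes\Pi_-\otimes\bar h+(\Pi_+\otimes\Pi_-+\Pi_-\otimes\Pi_+)\otimes I .
$$
This matrix is PSD and invariant under complex conjugation.

The new chain is block diagonal in the signs of the added qubits. The two constant sign patterns give $G$ and $\bar G$, and every other block is at least $I$. So the lower bound $n^{-g}$ persists in the unsatisfiable case. If $G\psi=0$, then
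$$
\bigl(y_+^{\otimes n}\otimes\psi+y_-^{\otimes n}\otimes\bar\psi\bigr)/\sqrt2
$$
is a real zero-energy state, with at most twice the Schmidt rank of $\psi$.

Add the zero matrix to the list of real terms, and apply Theorem 3.1 to this list.

**Step 2: repeat the instance.** Given a formula, let $\tau$ describe $D/n$ copies of its real chain, joined by zero terms. Choose $D$ to be a multiple of $n$, polynomial in $n$, such that
$$
D^\beta\ge4C_0n^{2g},\qquad D^{\beta/4}\ge2C_0^{1/4}n^{g+1}.
$$
Run the supposed algorithm on $\tau$, and let $\rho$ be its output. Define
$$
\mathcal E=\operatorname{tr}\bigl(\mathcal C^{\otimes D}(\rho)\,G_\tau\bigr).
$$

**Step 3: the energy decides satisfiability.** If the formula is unsatisfiable, each copy has energy at least $n^{-g}$ in every state. Thus $\mathcal E\ge Dn^{-g-1}$.

If it is satisfiable, Theorem 3.1(b) represents $p_\tau$ exactly with bond dimension at most $4C_0n^{2g}\le D^\beta$. The algorithm then achieves KL error at most $D^{1-\beta}$. By Hölder's inequality and (4),
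$$
\mathcal E\le D^{3/4}\bigl(C_0D^{1-\beta}\bigr)^{1/4}\le\tfrac12Dn^{-g-1}.
$$

The output has polynomial bit length and $\mathcal C$ is rational. Hence the adjacent two-site marginals of $\mathcal C^{\otimes D}(\rho)$ can be computed exactly in polynomial time by contracting the MPO. The terms have fixed algebraic entries, so $\mathcal E$ can be computed accurately enough to separate the two cases. This decides SAT in polynomial time.

By (3), an algorithm with Fisher error at most $D^{1-\beta}$ also has KL error at most $D^{1-\beta}$. The same conclusion therefore holds for $D_F$. ∎

## D Small-Bond Guarantees

### D.1 Pure states

*Proof of Proposition 3.8.* The amplitude $\theta^\top\Phi$ is continuous and has no zeros. After changing the sign of $\theta$ if necessary, it equals $\sqrt p$.

Fix $j$. The path-graph factorization gives $\sqrt p=f(x_{<j},x_j)\,g(x_j,x_{>j})$. By orthonormality, there are points $y_1,\dots,y_K$ such that the vectors $\phi(y_a)$ form a basis of $\mathbb R^K$. Write $\phi(x)=\sum_ac_a(x)\phi(y_a)$. The amplitude is linear in $\phi(x_j)$, so
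$$
\theta^\top\Phi(x)=\sum_{a=1}^K\bigl[c_a(x_j)f(x_{<j},y_a)\bigr]\,g(y_a,x_{>j}).
$$
The features are linearly independent. Hence $\theta$ has Schmidt rank at most $K$ between sites $j$ and $j+1$, and $\theta\theta^\top\in\mathrm{MPO}(K^2)$. ∎

### D.2 Adapted features

*Proof of Proposition 3.9.* Let $q=q_\rho$, with marginals $q_j$ and $q_{j,j+1}$. Let $\rho_j$ and $\rho_{j,j+1}$ be the corresponding marginals of $\rho$. The Markov chain with the same adjacent pair marginals as $q$ is
$$
\tilde q=\prod_{j=1}^{D-1}q_{j,j+1}\Big/\prod_{j=2}^{D-1}q_j ,
$$
taken to be zero where a denominator vanishes.

Since $p$ is Markov, the chain rule gives
$$
D_{\rm KL}(q\Vert p)=D_{\rm KL}(q_1\Vert p_1)+\sum_{j=1}^{D-1}\mathbb E_q\,D_{\rm KL}\bigl(q(\cdot\mid x_{\le j})\,\Vert\,p(\cdot\mid x_j)\bigr).
$$
By convexity, replacing $q(\cdot\mid x_{\le j})$ by $q(\cdot\mid x_j)$ does not increase any term. After this replacement the sum is $D_{\rm KL}(\tilde q\Vert p)$. Thus $D_{\rm KL}(\tilde q\Vert p)\le D_{\rm KL}(q\Vert p)$.

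It remains to represent $\tilde q$. Let $\phi^{(j)}$ be the projection of $\phi$ onto the range of $\rho_j$. Replacing $\phi$ by $\phi^{(j)}$ at site $j$ leaves $q$ and its marginals unchanged. Moreover, $q_j\ge\mu_j\|\phi^{(j)}\|_2^2$ for some $\mu_j>0$. Therefore, for $1<j<D$, the function
$$
\Psi_j=\phi^{(j)}\otimes\phi^{(j)}/\sqrt{q_j},
$$
extended by zero where $q_j=0$, is continuous and square integrable. Put $\Psi_1=\phi^{(1)}$, $\Psi_D=\phi^{(D)}$ and $\Psi=\bigotimes_j\Psi_j(x_j)$. Then
$$
\tilde q=\Psi^\top\Bigl(\bigotimes_{j=1}^{D-1}\rho_{j,j+1}\Bigr)\Psi .
$$

The components of each $\Psi_j$ span a space of dimension at most $K(K+1)/2$. Write $\Psi_j=S_j\tilde\phi_j$, where $\tilde\phi_j$ is an orthonormal basis of that space. In these features, $\tilde q$ is the Born density of
$$
\tilde\rho=\Bigl(\bigotimes_jS_j\Bigr)^{\!\top}\Bigl(\bigotimes_j\rho_{j,j+1}\Bigr)\Bigl(\bigotimes_jS_j\Bigr).
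$$
This operator is PSD, and its trace is $\int\tilde q=1$. Only the factor $\rho_{j,j+1}$ crosses the cut between sites $j$ and $j+1$, so the bond dimension is at most $K^2$. ∎
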